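\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[An elementary proof of the layer cake representation]{An Elementary Proof of the Layer Cake Representation for Quantum Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu, Hirche and Cheng showed that their layer cake R\'enyi and $f$-divergences agree with the divergences that Hirche and Tomamichel built from Hockey-Stick divergences. We give a short proof whose only matrix inequality is $\Tr[XT]\le\Tr[X_+]$ for $0\le T\le\I$. No eigenvalue, projection or Hockey-Stick divergence is differentiated. The hypotheses are the original ones: finite-dimensional states, a convex and twice differentiable $f$ with $f(1)=0$, and inclusion of supports, which R\'enyi orders below one do not need. We also derive their trace formula for orders $\alpha>1$ and positive semidefinite matrices, using a version of the eigenvalue counting argument of Yoeli and Gour and of Girardi.
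\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

A classical divergence can usually be written in several equivalent ways, and each of them suggests a quantum definition. For noncommuting states these definitions tend to disagree. This paper concerns two that agree.

Let $\cF$ denote the convex, twice differentiable functions $f:(0,\infty)\to\mathbb{R}$ with $f(1)=0$. Building on Frenkel's formula for the relative entropy~\cite{Fre23} and on a classical identity of Sason and Verd\'u~\cite{SV16}, Hirche and Tomamichel~\cite{HT24} defined, for $f\in\cF$ and states $\rho,\sigma$,
\begin{align}\label{eq:HT}
D_f(\rho\Vert\sigma):=\int_1^\infty\Big(f''(\gamma)E_\gamma(\rho\Vert\sigma)+\gamma^{-3}f''(\gamma^{-1})E_\gamma(\sigma\Vert\rho)\Big)\dd\gamma .
\end{align}
Here $E_\gamma(A\Vert B):=\Tr[(A-\gamma B)_+]$ is the Hockey-Stick divergence. Liu, Hirche and Cheng~\cite{LHC25} started from the level sets of the likelihood ratio. They replaced these by the projections $\{\rho>\gamma\sigma\}$ onto the positive part of $\rho-\gamma\sigma$ and obtained the \emph{layer cake divergence}
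\begin{align}\label{eq:LHC}
D^*_f(\rho\Vert\sigma)=f(0)+\int_0^\infty f'(\gamma)\Tr[\sigma\{\rho>\gamma\sigma\}]\dd\gamma .
\end{align}
Their main theorem~\cite[Theorem~3.1]{LHC25} states that $D_f^*=D_f$ for finite-dimensional states with $\rho\ll\sigma$, meaning that the support of $\rho$ lies in that of $\sigma$. It also states that the associated R\'enyi divergences agree, where orders $\alpha<1$ carry no support condition.

The proof in~\cite{LHC25} differentiates $E_\gamma$. It chooses analytic eigenvalues and eigenvectors of $\rho-\gamma\sigma$, deduces the piecewise regularity of the projections, and computes the one-sided derivatives of $E_\gamma$ from a rule for trace functions. These derivatives are then inserted into a piecewise integral formula of Beigi, Hirche and Tomamichel~\cite[Eq.~(4.17)]{BHT25}. Hiai, Mosonyi and Tomamichel~\cite{HMT26} have since extended the theory to non-normalized states, general convex functions and von Neumann algebras. Their treatment includes a study of the differentiability of $E_\gamma$ and of the projections as $\gamma\to\infty$. For the relative entropy, Schmitt~\cite{Sch26} derives representations of both kinds from Hein\"avaara's tracial joint spectral measure~\cite{Hei25}. One may therefore ask:
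\[
\textit{What does the theorem need to know about the projections $\{\rho>\gamma\sigma\}$?}
\]

\medskip

We show that it needs only their optimality as tests. Using the optimal test for a threshold $a$ at another threshold $b$ gives
\begin{align}\label{eq:key-intro}
\boxed{\;E_a(\rho\Vert\sigma)-E_b(\rho\Vert\sigma)\le(b-a)\Tr[\sigma\{\rho>a\sigma\}],\qquad a,b\ge0.\;}
\end{align}
Summing this over a partition identifies each Hockey-Stick divergence with an area. The expressions~\eqref{eq:HT} and~\eqref{eq:LHC} then come from one nonnegative double integral, taken in its two orders. The argument has no exceptional thresholds, and it covers singular states without approximation. For the R\'enyi divergences the partition and the double integral can be dropped as well: one integration of~\eqref{eq:key-intro} and a rescaling suffice.

Our contribution is this route to the theorem, and its ingredients are old. The summation is the standard argument for the envelope formula in auction theory~\cite{Mye81,MS02}. Its outcome, Lemma~\ref{lemm:area}, is the integrated form of the derivative formula in~\cite[Lemma~2.2]{LHC25}. The exchange of integrals is the one behind Taylor's formula, as used for classical divergences in~\cite{LV06} and~\cite[Lemma~III.5]{HMT26}. The rescaling is modeled on the variational proof of the virial theorem~\cite{Foc30}.

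The other principal theorem of~\cite{LHC25} is a trace formula for the quasi R\'enyi divergence $Q_\alpha$, defined in Section~\ref{sec:layer}. For states with $\rho\ll\sigma$ and $\alpha>1$ it reads
\begin{align}\label{eq:trace-intro}
Q_\alpha(\rho\Vert\sigma)=(\alpha-1)\int_0^\infty\Tr\Big[\big((\sigma+t\I)^{-1/2}\rho\,(\sigma+t\I)^{-1/2}\big)^\alpha\Big]\dd t .
\end{align}
It was conjectured in~\cite{BHT25}, where integer $\alpha$ and pure $\rho$ were settled. The proof in~\cite{LHC25} combines the operator change of variables of~\cite{CL25} with a further identity for matrix powers. We obtain~\eqref{eq:trace-intro} from a second double integral. For this part we claim no new method. Yoeli and Gour~\cite{YG26} and Girardi~\cite{Gir26} recently proved Frenkel's formula by counting eigenvalues. Neither paper states~\eqref{eq:trace-intro}, but it follows quickly from~\cite[Proposition~3]{YG26}, and our proof runs their argument one eigenvalue at a time.

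Section~\ref{sec:prelim} proves~\eqref{eq:key-intro} and the area formulas. Section~\ref{sec:layer} proves the main theorem, and Section~\ref{sec:trace} proves the trace formula. Section~\ref{sec:conclusions} closes the paper.

\section{Preliminaries and a basic inequality}\label{sec:prelim}

All operators act on a Hilbert space of finite dimension $d$. We split a Hermitian $X$ into its positive and negative parts, $X=X_+-X_-$. For $0\le T\le\I$,
\begin{align}\label{eq:NP}
\Tr[XT]=\Tr[X_+T]-\Tr[X_-T]\le\Tr[X_+],
\end{align}
with equality for $T=\{X>0\}$. This is the quantum Neyman--Pearson lemma~\cite{Hel76}. For states $\rho$ and $\sigma$ with arbitrary supports, we abbreviate
\[
E_\gamma:=E_\gamma(\rho\Vert\sigma),\qquad q(\gamma):=\Tr[\sigma\{\rho>\gamma\sigma\}]\in[0,1].
\]

\begin{lemm}\label{lemm:area}
For all $a,b\ge0$,
\begin{align}\label{eq:key}
(b-a)\,q(b)\le E_a-E_b\le(b-a)\,q(a).
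\end{align}
Consequently, $q$ is nonincreasing and $E_a-E_b=\int_a^b q(\gamma)\dd\gamma$.
\end{lemm}

\begin{proof}
By~\eqref{eq:NP},
\[
E_b\ge\Tr[(\rho-b\sigma)\{\rho>a\sigma\}]=E_a-(b-a)q(a).
\]
This is the upper bound, and exchanging $a$ and $b$ gives the lower bound. Together they show that $q$ is nonincreasing. For $a<b$, sum~\eqref{eq:key} over the intervals of a partition of $[a,b]$. The middle terms telescope, so $E_a-E_b$ lies between the lower and upper Riemann sums of $q$. As $q$ is monotone, both sums converge to its integral when the mesh tends to zero.
\end{proof}

Since $E_0=1$ and $E_\gamma\ge0$, the limit $E_\infty:=\lim_{\gamma\to\infty}E_\gamma$ exists and $\int_0^\infty q(\gamma)\dd\gamma=1-E_\infty$. Moreover, $\Tr[(c\sigma-\rho)_+]=c-1+E_c$. For every $c\ge0$ the lemma thus gives
\begin{align}\label{eq:areas}
\Tr[(c\sigma-\rho)_+]=\int_0^c\big(1-q(\gamma)\big)\dd\gamma,
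\qquad
E_c=E_\infty+\int_c^\infty q(\gamma)\dd\gamma .
\end{align}
The first integral is the area above the graph of $q$ to the left of $c$. The second is the area below it to the right of $c$.

We also use $\int_a^b f''=f'(b)-f'(a)$ for $f\in\cF$ and $0<a<b$. This does not require $f''$ to be continuous. Indeed, $f''$ is integrable on $[a,b]$ because $f'$ is monotone, and an everywhere differentiable function with integrable derivative obeys the fundamental theorem of calculus~\cite[Theorem~7.21]{Rud87}. We write $f(0)$ and $f'(\infty)$ for the limits of $f$ at $0$ and of $f'$ at $\infty$. Both lie in $(-\infty,\infty]$, and we set $\infty\cdot0:=0$.

\section{The layer cake form of R\'enyi and \texorpdfstring{$f$}{f}-divergences}\label{sec:layer}

If $f(0)$ is finite, then $f(0)=-\int_0^1f'(\gamma)\dd\gamma$, so the constant in~\eqref{eq:LHC} can be moved under the integral. The following definition therefore agrees with~\eqref{eq:LHC}, and it remains meaningful when $f(0)=\infty$.

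\begin{defn}[Layer cake $f$-divergence]
For $f\in\cF$ and states $\rho,\sigma$,
\begin{align}\label{eq:def-f}
D_f^*(\rho\Vert\sigma):=\int_0^\infty f'(\gamma)\big(q(\gamma)-\{\gamma<1\}\big)\dd\gamma,
\end{align}
where $\{\gamma<1\}$ is the indicator function of $\gamma<1$.
\end{defn}

\begin{defn}[R\'enyi divergences]
For $\alpha\in(0,1)\cup(1,\infty)$, let $f_\alpha(x):=\frac{x^\alpha-1}{\alpha-1}$ and
\begin{align}
Q_\alpha(\rho\Vert\sigma)&:=1+(\alpha-1)D_{f_\alpha}(\rho\Vert\sigma),\label{eq:def-Q}\\
Q^*_\alpha(\rho\Vert\sigma)&:=\alpha\int_0^\infty\gamma^{\alpha-1}q(\gamma)\dd\gamma=1+(\alpha-1)D^*_{f_\alpha}(\rho\Vert\sigma).\label{eq:def-Qstar}
\end{align}
The two R\'enyi divergences are $D_\alpha:=\frac1{\alpha-1}\log Q_\alpha$ and $D^*_\alpha:=\frac1{\alpha-1}\log Q^*_\alpha$.
\end{defn}

We state the main theorem for arbitrary supports, so that a single computation covers all cases. Parts (i) and (ii) together are~\cite[Theorem~3.1]{LHC25}.

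\begin{theo}\label{theo:main}
Let $\rho,\sigma$ be finite-dimensional states and $f\in\cF$. Then the integral~\eqref{eq:def-f} exists in $(-\infty,\infty]$, and
\begin{align}\label{eq:main}
D_f(\rho\Vert\sigma)=D_f^*(\rho\Vert\sigma)+f'(\infty)E_\infty .
\end{align}
In particular:
\begin{enumerate}
\item[(i)] $D^*_f(\rho\Vert\sigma)=D_f(\rho\Vert\sigma)$ if $\rho\ll\sigma$;
\item[(ii)] $D^*_\alpha(\rho\Vert\sigma)=D_\alpha(\rho\Vert\sigma)$ if $0<\alpha<1$, or if $\alpha>1$ and $\rho\ll\sigma$.
\end{enumerate}
\end{theo}

\begin{proof}
Substitute $c=1/\gamma$ in the second term of~\eqref{eq:HT}, insert~\eqref{eq:areas}, and integrate over $c$ first. Tonelli's theorem allows this because all integrands are nonnegative:
\begin{align}
D_f(\rho\Vert\sigma)
&=\int_0^1f''(c)\Tr[(c\sigma-\rho)_+]\dd c+\int_1^\infty f''(c)E_c\dd c \label{eq:unfold}\\
&=\iint\limits_{0<\gamma<c<1}f''(c)\big(1-q(\gamma)\big)\dd\gamma\dd c
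+\iint\limits_{1<c<\gamma}f''(c)\,q(\gamma)\dd\gamma\dd c
+E_\infty\int_1^\infty f''(c)\dd c\notag\\
&=\int_0^\infty\big(f'(\gamma)-f'(1)\big)\big(q(\gamma)-\{\gamma<1\}\big)\dd\gamma+\big(f'(\infty)-f'(1)\big)E_\infty .\notag
\end{align}
The function $q(\gamma)-\{\gamma<1\}$ is integrable, with integral $-E_\infty$. Hence~\eqref{eq:def-f} exists and the two terms containing $f'(1)$ cancel. This proves~\eqref{eq:main}.

If $\rho\ll\sigma$, then $\rho\le\gamma\sigma$ for large $\gamma$, so $E_\infty=0$. If $\alpha<1$, then $f_\alpha'(\infty)=0$. In both cases the last term of~\eqref{eq:main} vanishes, which gives (i) and, by~\eqref{eq:def-Q} and~\eqref{eq:def-Qstar}, also (ii).
\end{proof}

Because powers are homogeneous, the R\'enyi case also follows straight from the inequality~\eqref{eq:key}, without the area formulas or Tonelli's theorem.

\begin{proof}[A second proof of \textup{(ii)}]
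Put $G(\gamma):=E_\gamma$ if $\alpha>1$ and $G(\gamma):=E_\gamma-1$ if $\alpha<1$. In the first case $G$ is bounded and vanishes for large $\gamma$. In the second, $|G(\gamma)|\le\min(1,\gamma)$. So $J:=\int_0^\infty\gamma^{\alpha-2}G(\gamma)\dd\gamma$ is finite. The substitution~\eqref{eq:unfold} rewrites the definition of $Q_\alpha$ as
\[
Q_\alpha=1+\alpha(\alpha-1)\int_0^\infty c^{\alpha-2}\big(E_c-(1-c)_+\big)\dd c=\alpha(\alpha-1)J .
\]
The last step uses $\int_0^1c^{\alpha-2}(1-c)\dd c=\frac1{\alpha(\alpha-1)}$ for $\alpha>1$, and $\int_0^\infty c^{\alpha-2}\min(1,c)\dd c=\frac1{\alpha(1-\alpha)}$ for $\alpha<1$.

For every $s>0$, \eqref{eq:key} gives $G(\gamma)-G(s\gamma)\le(s-1)\gamma\,q(\gamma)$. Integrating against $\alpha\gamma^{\alpha-2}$ yields
\[
\alpha\,(1-s^{1-\alpha})\,J\le(s-1)\,Q^*_\alpha,\qquad s\neq1 .
\]
Divide by $s-1$. Letting $s\downarrow1$ gives $Q_\alpha\le Q^*_\alpha$, and letting $s\uparrow1$ gives $Q_\alpha\ge Q^*_\alpha$.
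\end{proof}

\section{The trace representation for \texorpdfstring{$\alpha>1$}{alpha > 1}}\label{sec:trace}

We now turn to~\eqref{eq:trace-intro}. For $A,B\ge0$, the Hellinger divergence is defined in~\cite{LHC25} by
\begin{align}\label{eq:def-H}
H_\alpha(A\Vert B):=\Tr[A-B]+\alpha\int_1^\infty\Big(\gamma^{\alpha-2}E_\gamma(A\Vert B)+\gamma^{-\alpha-1}E_\gamma(B\Vert A)\Big)\dd\gamma .
\end{align}
On states it equals $D_{f_\alpha}$. For $t>0$, put
\[
X_t:=(B+t\I)^{-1/2}A\,(B+t\I)^{-1/2}.
\]
This matrix is similar to $A(B+t\I)^{-1}$, so the next statement contains~\cite[Theorems~4.3 and~4.4]{LHC25}.

\begin{theo}\label{theo:trace}
For positive semidefinite matrices $A,B$ and $\alpha>1$,
\begin{align}\label{eq:trace}
\int_0^\infty\Tr[X_t^\alpha]\dd t
=\alpha\int_0^\infty\gamma^{\alpha-2}E_\gamma(A\Vert B)\dd\gamma
=H_\alpha(A\Vert B)+\frac{\Tr[A]}{\alpha-1},
\end{align}
where the common value may be $+\infty$. In particular, for states with $\rho\ll\sigma$, both $Q_\alpha(\rho\Vert\sigma)$ and $Q^*_\alpha(\rho\Vert\sigma)$ are given by~\eqref{eq:trace-intro}.
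\end{theo}

\begin{proof}
Let $\lambda_k(Y)$ be the $k$th largest eigenvalue of a Hermitian $Y$. By the min--max principle~\cite[Corollary~III.1.2]{Bha97}, $\lambda_k(Y)>c$ holds exactly when $\langle v,Yv\rangle>c\langle v,v\rangle$ for all nonzero $v$ in some $k$-dimensional subspace. Hence, for $\gamma,t>0$,
\begin{align}\label{eq:BS}
\lambda_k(X_t)>\gamma\iff\lambda_k(A-\gamma B)>\gamma t .
\end{align}
Indeed, after replacing $v$ by $(B+t\I)^{1/2}v$ on the left, both sides say that $\langle v,Av\rangle>\gamma\langle v,(B+t\I)v\rangle$ for all nonzero $v$ in some $k$-dimensional subspace.

Integrate $\alpha\gamma^{\alpha-1}$ over the open set of pairs $(\gamma,t)\in(0,\infty)^2$ with $\lambda_k(X_t)>\gamma$. By~\eqref{eq:BS} and Tonelli's theorem, the two orders of integration give
\begin{align}\label{eq:each-k}
\int_0^\infty\lambda_k(X_t)^\alpha\dd t=\alpha\int_0^\infty\gamma^{\alpha-2}\big(\lambda_k(A-\gamma B)\big)_+\dd\gamma .
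\end{align}
Summing over $k=1,\dots,d$ proves the first equality in~\eqref{eq:trace}.

For the second, substitute $c=1/\gamma$ in the last term of~\eqref{eq:def-H} and use $\Tr[(cB-A)_+]=E_c(A\Vert B)-\Tr[A]+c\Tr[B]$. That term becomes
\[
\alpha\int_0^1c^{\alpha-2}\Tr[(cB-A)_+]\dd c
=\alpha\int_0^1c^{\alpha-2}E_c(A\Vert B)\dd c-\frac{\alpha}{\alpha-1}\Tr[A]+\Tr[B],
\]
and adding the other two terms of~\eqref{eq:def-H} gives the claim. The statement for states follows from~\eqref{eq:def-Q} and Theorem~\ref{theo:main}(ii).
\end{proof}

\begin{remark}
The equivalence~\eqref{eq:BS} is the Birman--Schwinger principle, and integrating it over the shift is a familiar step in the theory of Lieb--Thirring inequalities~\cite{FLW22}. It enters~\cite{YG26,Gir26} as Sylvester's law of inertia. For pure $\rho$, the case $k=1$ of~\eqref{eq:each-k} is the change of variables in~\cite[Proposition~3.4]{BHT25}.
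\end{remark}

\section{Conclusions}\label{sec:conclusions}

The layer cake divergences agree with those of Hirche and Tomamichel because $\{\rho>\gamma\sigma\}$ is an optimal test for the threshold $\gamma$. How this projection varies with $\gamma$ plays no role. The only place where the proof of Theorem~\ref{theo:main} uses the finite dimension is the step from $\rho\ll\sigma$ to $E_\infty=0$. The trace formula for $\alpha>1$ needs one more variational fact, the min--max principle. Neither theorem depends on perturbation theory or on the operator layer cake theorem.

\end{document}
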